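# Exceptional target functions in Chung type functional laws for the local empirical process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chung type functional laws give the speed at which the normalized local empirical process approaches a function $f$ of the Strassen set, outside a null set that may depend on $f$. We ask what happens when all targets are considered on the same sample. We normalize the law so that its constant is $1$ for each fixed $f$, and assume that the bandwidths satisfy $a_n\downarrow0$, $na_n\uparrow\infty$, $a_n\log\log n\to0$ and $na_n/(\log\log n)^3\to\infty$. Then, almost surely, the constants obtained as $f$ ranges over the Strassen set form exactly an interval $[c_*,1]$. The number $c_*$ is universal, satisfies $0<c_*\le 1/(1+\sqrt6)$, and is the constant of a Baire generic target. All targets that are twice differentiable almost everywhere have constant $1$. In contrast, every value in $[c_*,1]$ is taken by targets whose derivative has any prescribed modulus of continuity $\omega$ with $\omega(x)/x\to\infty$ as $x\to0$.

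## 1. Introduction

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and let $F_n$ be the empirical distribution function of the first $n$ of them. The empirical and quantile processes are $\alpha_n(t)=\sqrt n\,(F_n(t)-t)$ and $\beta_n(t)=\sqrt n\,(F_n^{-1}(t)-t)$. Given bandwidths $a_n\in(0,1)$, put, for $n\ge3$,
$$L_n=\log\log n,\qquad g_n(t)=\frac{\alpha_n(a_nt)}{\sqrt{2a_nL_n}},\quad t\in[0,1].$$
The Strassen set $\mathcal S_1$ consists of the absolutely continuous $f$ with $f(0)=0$ and $|f|_H^2:=\int_0^1f'^2\le1$. Mason [18] proved that it is the almost sure cluster set of $(g_n)$ for the sup-norm $\|\cdot\|$, when $a_n\downarrow0$, $na_n\uparrow\infty$ and $na_n/L_n\to\infty$.

The speed of approach to a given $f\in\mathcal S_1$ was first studied for the Wiener process. Csáki [6] and de Acosta [1] found the exact rate when $|f|_H<1$. For such $f$, Deheuvels [7] showed that, if also $na_n/L_n^3\to\infty$,
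$$\liminf_{n\to\infty}L_n\|g_n-f\|=\frac{\pi}{4\sqrt{1-|f|_H^2}}\quad\text{a.s.}\tag{1.1}$$

When $|f|_H=1$, the rate depends on the regularity of $f$. In the Gaussian case its order was found by Grill [13] and by Kuelbs, Li and Talagrand [14]. Exact constants are due to Gorn and Lifshits [12] for the class $\mathcal S_1^{bv}$, where $f'$ has bounded variation, and to Berthet and Lifshits [4] for a class $\mathcal S_1^{liv}$, where the variation of $f'$ is locally infinite. Varron [24] transferred these two results to $g_n$. Under conditions on $a_n$ recalled in §2, he obtained
$$\liminf_{n\to\infty}\nabla_f(L_n)\,\|g_n-f\|=\chi_f\quad\text{a.s.}\tag{1.2}$$
for each $f\in\mathcal S_1^{bv}\cup\mathcal S_1^{liv}$, where $\nabla_f$ and $\chi_f$ are the Gaussian rate and constant. Berthet [2, 3] proved related laws for the increments of $\alpha_n$.

In (1.2) the target is chosen before the null set, and there are uncountably many targets. Does the Chung law hold for all of $\mathcal S_1$ on a single sample? If it does not, which constants occur, and how regular can an exceptional target be? Exceptional *locations* in laws of the iterated logarithm have been studied since Orey and Taylor [21], and in functional form by Deheuvels and Mason [8]. Upper bounds that are uniform in the target appear in Goodman and Kuelbs [11] and in [2]. We know of no earlier study of exceptional *targets*.

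We answer the three questions under (2.1) and (2.4) below. Some random targets are approached more than three times as closely as their Chung law predicts. The possible gain is bounded by a universal factor, and every intermediate factor occurs. Such targets can have a nearly Lipschitz derivative, but they cannot be twice differentiable almost everywhere. The statements are in §2 and the proofs are in §3.

## 2. Main Results

As in [24], we assume throughout that
$$a_n\downarrow0,\qquad na_n\uparrow\infty,\qquad a_nL_n\to0.\tag{2.1}$$
Let $W$ be a Wiener process. For $f\in\mathcal S_1$ and $L>0$, define $r_f(L)>0$ by
$$\mathbb P\Big(\Big\|\frac W{\sqrt{2L}}-f\Big\|\le r_f(L)\Big)=e^{-L}.\tag{2.2}$$
The solution exists and is unique, since the norm in (2.2) has a continuous law with support $[0,\infty)$. The triangle inequality gives $|r_f(L)-r_g(L)|\le\|f-g\|$.

This normalization agrees with the classical ones. By [1], $Lr_f(L)$ tends to the right side of (1.1) when $|f|_H<1$. By the estimates of [4, 12], as summarized in [24, Inequality 3.1], $\nabla_f(L)r_f(L)\to\chi_f$ for $f\in\mathcal S_1^{bv}\cup\mathcal S_1^{liv}$.

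Call $f\in\mathcal S_1$ *admissible* if
$$na_n\,r_f(L_n)^2/L_n\to\infty.\tag{2.3}$$
For the two classes above, (2.1) and (2.3) are the hypotheses under which (1.2) is stated in [24]. By (3.3) below, every $f\in\mathcal S_1$ is admissible when
$$na_n/L_n^3\to\infty.\tag{2.4}$$

Our object is the random function $\Lambda$ on $\mathcal S_1$ given by
$$\psi_n(f)=\frac{\|g_n-f\|}{r_f(L_n)},\qquad \Lambda(f)=\liminf_{n\to\infty}\psi_n(f).$$
Each $\psi_n$ is continuous on $\mathcal S_1$. Put $N_k=\{n:k\le L_n<k+1\}$. The following statement about a fixed target serves only to check that $r_f$ is the right yardstick.

**Proposition 2.1.** *Assume (2.1) and fix an admissible $f$. Almost surely, $\min_{n\in N_k}\psi_n(f)\to1$ as $k\to\infty$. In particular $\Lambda(f)=1$ almost surely.*

We therefore call an admissible $f$ *exceptional* for a given sample if $\Lambda(f)\ne1$. We say that $f$ is twice differentiable at $t$ if $f(s)=P(s)+o(|s-t|^2)$ as $s\to t$, for some polynomial $P$ of degree at most $2$.

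**Theorem 1.** *Assume (2.1). Almost surely, $\Lambda(f)=1$ simultaneously for all admissible $f\in\mathcal S_1$ that either satisfy $|f|_H<1$ or are twice differentiable at almost every point.*

**Remark 2.1.** The second class contains every admissible $f$ whose derivative has locally bounded variation off a closed null set. Examples are the admissible elements of $\mathcal S_1^{bv}$ and the admissible power functions treated in [4]. Thus (1.2) holds for all of these outside one null set.

We now define $c_*$. For $\ell>0$, let $H_\ell$ be the space of absolutely continuous $h$ on $[0,\ell]$ with $h(0)=0$ and finite energy $E(h)=\frac12\int_0^\ell h'^2$. For functions on $[0,\ell]$, $\|\cdot\|$ is the sup-norm on that interval and $d$ is the associated distance. Write $p_\ell(h,\rho)=\mathbb P(\|W-h\|\le\rho)$. For positive integers $\ell,k$, put
$$\mathcal H(\ell,k)=\{h\in H_\ell:\ E(h)\le k+1,\ \ p_\ell(h,1)\le e^{-k}\},$$
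and define
$$\Theta(c)=\limsup_{\ell\to\infty}\frac1\ell\log\sup_{k\ge1}\Big[e^k\,\mathbb P\big(d(W,\mathcal H(\ell,k))\le c\big)\Big],\qquad c_*=\inf\{c>0:\Theta(c)\ge0\}.\tag{2.5}$$
The function $\Theta$ is nondecreasing, and $c_*$ does not depend on $(a_n)$.

A *modulus* will mean a nondecreasing function $\omega:(0,1]\to(0,\infty)$ with $\omega(x)/x\to\infty$ as $x\to0$. Put
$$\|f\|_\omega=\|f'\|+\sup_{s\ne t}\frac{|f'(t)-f'(s)|}{\omega(|t-s|)},\qquad \Sigma=\{f\in\mathcal S_1\cap C^\infty[0,1]:|f|_H=1\}.$$

**Theorem 2.** *We have $0<c_*\le1/(1+\sqrt6)<0.29$. Under (2.1) and (2.4), the following holds almost surely. For every modulus $\omega$, every $c\in[c_*,1]$, every $f_0\in\Sigma$ and every $\delta>0$, there is $f\in\mathcal S_1\cap C^1[0,1]$ with*
$$|f|_H=1,\qquad\|f-f_0\|_\omega\le\delta,\qquad\Lambda(f)=c.$$

By Theorem 1, this is false for $\omega(x)=x$. The last theorem shows that no other constants occur.

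**Theorem 3.** *Under (2.1) and (2.4), almost surely,*
$$\{\Lambda(f):f\in\mathcal S_1\}=[c_*,1],$$
*and $\{f:\Lambda(f)=c_*\}$ is a dense $G_\delta$ subset of $(\mathcal S_1,\|\cdot\|)$.*

**Remark 2.2.** The exceptional set is thus residual. By Proposition 2.1 and Fubini's theorem, it is nevertheless almost surely null for any prescribed probability measure on $\mathcal S_1$. We do not know a closed form for $c_*$.

**Remark 2.3.** Suppose that (2.1) holds and $na_n/L_n^5\to\infty$. The local Bahadur–Kiefer bound [10, Theorem 5] gives, almost surely,
$$\|\alpha_n(a_n\cdot)+\beta_n(a_n\cdot)\|=O\Big((a_nL_n/n)^{1/4}\big(L_n+\log(na_n)\big)^{1/2}\Big)=o\big(\sqrt{a_n/L_n}\big).$$
Since $r_{-f}=r_f$, it follows from (3.3) that the constant of $f$ for the local quantile process is $\Lambda(-f)$, for all $f$ at once. The three theorems then hold for $\beta_n$. They also hold for $W(n\cdot)/\sqrt{2nL_n}$, with the same $c_*$ and with every $f$ admissible; see Remark 3.1.

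## 3. Proofs

The letter $C$ denotes universal constants. Sets of paths are Borel sets of continuous functions vanishing at $0$.

### 3.1. Preliminary results

The first fact combines the Cameron–Martin formula, Anderson's inequality and the classical bounds for centered small balls; see [15].

**Fact 3.1.** *For $h\in H_\ell$ and $\rho>0$,*
$$\exp\Big(-E(h)-\frac{\pi^2\ell}{8\rho^2}\Big)\le p_\ell(h,\rho)\le\frac4\pi\exp\Big(-\frac{\pi^2\ell}{8\rho^2}\Big).$$

**Fact 3.2** (Birman and Solomyak [5]). *Let $b,\eta>0$. The functions on $[0,1]$ with $\varphi(0)=0$ and $\int\varphi'^2\le b$ can be covered by $\exp(C\sqrt b/\eta)$ sup-norm balls of radius $\eta$. Those with $\varphi(0)=\varphi(1)=0$ and $\operatorname{Var}(\varphi')\le b$ can be covered by $\exp(C\sqrt{b/\eta})$ such balls.*

Write $\langle u,v\rangle=\int u'v'$, and
$$V(u)=\sup\{\langle u,\varphi\rangle:\varphi\in H_\ell,\ \|\varphi\|\le1\}.$$
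If $V(u)<\infty$, then $u'(t)=\nu((t,\ell])$ almost everywhere, for a signed measure $\nu$ of total variation $V(u)$, and $\int u'\,dW=\int W\,d\nu$. Hence, for a set $A$ of paths bounded by $\Gamma$, the Cameron–Martin formula gives
$$e^{-\Gamma V(u)}\,\mathbb P(W\in A)\le e^{E(u)}\,\mathbb P(W\in u+A)\le e^{\Gamma V(u)}\,\mathbb P(W\in A).\tag{3.1}$$

The next lemma splits a function by means of the energy minimizer in a tube. This device comes from [13, 14], and its combination with entropy bounds is in the spirit of Talagrand [23].

**Lemma 3.1.** *Every $h\in\mathcal H(\ell,k)$ can be written $h=u+v$ with $V(u)+2E(v)\le12\ell$. If $\mathcal H(\ell,k)$ is not empty, then $k\le77\ell^3$.*

**Proof.** Let $u$ minimize $E$ on $\{u\in H_\ell:\|u-h\|\le1/2\}$, and put $v=h-u$. By Fact 3.1,
$$e^{-k}\ge p_\ell(h,1)\ge p_\ell(u,1/2)\ge e^{-E(u)-5\ell},$$
so $E(u)\ge k-5\ell$. Minimality gives $\langle u,v-\varphi\rangle\ge0$ for all $\varphi\in H_\ell$ with $\|\varphi\|\le1/2$. This means that $\langle u,v\rangle\ge V(u)/2$. Therefore
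$$6\ell\ge E(h)-E(u)=\langle u,v\rangle+E(v)\ge V(u)/2+E(v).$$
Finally $|u'|\le12\ell$, so $k\le5\ell+E(u)\le77\ell^3$. $\square$

Let $D_\ell w=\sqrt\ell\,w(\cdot/\ell)$. This map sends Wiener measure on $[0,1]$ to Wiener measure on $[0,\ell]$ and preserves energy. Put $R_f(L)=\sqrt{2L}\,r_f(L)$. By (2.2), for $f\in\mathcal S_1$ and $L\ge1$,
$$D_\ell(\sqrt{2L}f)\in\mathcal H(\ell,\lfloor L\rfloor)\qquad\text{when }\ell=\lceil R_f(L)^{-2}\rceil.\tag{3.2}$$
Lemma 3.1 and the upper bound of Fact 3.1 now show that, for large $L$ and all $f\in\mathcal S_1$,
$$L^{1/3}/5\le R_f(L)^{-2}\le0.9\,L.\tag{3.3}$$
When $L=L_n$, we denote the integer and the function in (3.2) by $\ell_n(f)$ and $h_n(f)$.

We next bound from below the cost of shrinking a ball, uniformly in its center.

**Lemma 3.2.** *There is a universal $\kappa>0$ such that, for $h\in H_\ell$ and $0<\rho<\rho'\le\sqrt\ell$,*
$$p_\ell(h,\rho)\le p_\ell(h,\rho')\exp\big(-\kappa\ell(\rho^{-2}-\rho'^{-2})\big).$$

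**Proof.** By iteration we may assume that $s:=\rho'-\rho\le\rho$. Cut $[0,\ell]$ into $M=\lfloor\ell/\rho^2\rfloor\ge\ell/(2\rho^2)$ equal intervals, and let $\varphi_i$ be the symmetric tent of height $1$ on the $i$-th one. As in Lévy's construction,
$$W=W_0+\sum_i\xi_i\varphi_i,$$
where $W_0,\xi_1,\dots,\xi_M$ are independent and the $\xi_i$ are centered Gaussian with variance $\ell/(4M)\ge\rho^2/4$.

Given $W_0$, the event $\|W-h\|\le\rho$ has the form $\{\xi_i\in I_i\text{ for all }i\}$, where the $I_i$ are intervals of length at most $2\rho$. We may suppose them nonempty. If each $\xi_i$ is within $s$ of $I_i$, then $\|W-h\|\le\rho'$.

Consider the interval of length $s$ attached to $I_i$ at its endpoint nearest to $0$. Its points $z$ satisfy $z^2\le\min_{x\in I_i}x^2+4\rho^2$. On it, the density of $\xi_i$ is therefore at least $e^{-8}$ times its maximum over $I_i$. Hence
$$p_\ell(h,\rho')\ge\Big(1+\frac{e^{-8}s}{2\rho}\Big)^Mp_\ell(h,\rho).$$
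Since $\rho^{-2}-\rho'^{-2}\le2s/\rho^3$, the lemma holds with $\kappa=e^{-8}/16$. $\square$

We turn to the empirical process. Put $Z_n=\sqrt n\,\alpha_n$.

**Fact 3.3.** *Let $0<a\le1/2$ and $x\ge1$.*

*(a) If $na\ge1$, then $\alpha_n$ and $W$ can be coupled so that*
$$\mathbb P\Big(\|a^{-1/2}\alpha_n(a\cdot)-W\|>C\Big(\frac{x+\log(na)}{\sqrt{na}}+a\sqrt x\Big)\Big)\le Ce^{-x}.$$

*(b) If $[s,s+a]\subset[0,1]$, then*
$$\mathbb P\Big(\max_{j\le n}\sup_{0\le t\le a}|Z_j(s+t)-Z_j(s)|>C(\sqrt{nax}+x)\Big)\le Ce^{-x}.$$

Mason and van Zwet [19] prove (a), without the term $a\sqrt x$, with $a^{-1/2}B(a\cdot)$ in place of $W$, where $B$ is a Brownian bridge. That process has the law of $W(t)-(1-\sqrt{1-a})\,tW(1)$, which gives (a). Part (b) is the Bernstein type maximal inequality for the martingale $Z_n(t)/(1-t)$ (see [22]), combined with Montgomery-Smith's inequality [20].

Set $\lambda_n=na_n$, and for a large universal constant $C_0$ put
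$$X_n=\sqrt{2L_n}\,g_n,\qquad\Delta_n=C_0\big(L_n\lambda_n^{-1/2}+a_nL_n^{1/2}+L_n^{-1}\big).$$
By (2.1) and (3.3), $\Delta_n=o(R_f(L_n))$ for every admissible $f$. Under (2.4), $\Delta_n=o(L_n^{-1/2})$, so this holds uniformly on $\mathcal S_1$.

**Lemma 3.3.** *Assume (2.1).*

*(i) Let $A_k$ be sets with $\mathbb P(W\in A_k)\le\exp(-k-k^{1/4})$ for large $k$. Almost surely, for all large $k$ and all $n\in N_k$, there is a path $w\notin A_k$ with $\|X_n-w\|<\Delta_n$.*

*(ii) For large $k$, let $\mathcal A_k$ be a family of at most $\exp(k^3)$ sets, each of Wiener measure at least $\exp(-k+k^{1/4})$. Almost surely, for all large $k$ and all $A\in\mathcal A_k$, there is $n$ with $k\le L_n\le k+1/k$ and $d(X_n,A)<\Delta_n$.*

**Proof.** We use Fact 3.3 with $x=3k$. Its logarithmic term is absorbed by $\Delta_n$, because $\lambda^{-1/2}\log\lambda\le k\lambda^{-1/2}+k^{-1}$ for all $\lambda\ge1$ when $k$ is large.

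(i) Split $N_k$ into at most $Ck^4e^k$ blocks of consecutive integers, such that $n\le(1+k^{-4})m$ throughout the block starting at $m$. By monotonicity, $a_m/a_n$ and $\lambda_n/\lambda_m$ lie in $[1,1+k^{-4}]$. Write
$$X_n-X_m=\frac{(Z_n-Z_m)(a_n\cdot)}{\sqrt{\lambda_n}}+\frac{Z_m(a_n\cdot)-Z_m(a_m\cdot)}{\sqrt{\lambda_n}}+\Big(\sqrt{\lambda_m/\lambda_n}-1\Big)X_m.$$
We apply Fact 3.3(b) to each term. The first involves at most $k^{-4}m$ observations and the interval $[0,a_m]$. For the second, we cut $[0,a_m]$ into $k^4$ equal intervals. For the third, we use $[0,a_m]$ itself. Off an event of probability $Ck^4e^{-3k}$, we obtain
$$\|X_n-X_m\|\le C\big(k^{-3/2}+k\lambda_m^{-1/2}\big)$$
throughout the block. Now couple $X_m$ with $W$ by Fact 3.3(a). The assertion fails somewhere in the block with probability at most $\mathbb P(W\in A_k)+Ck^4e^{-3k}$. The sum of these bounds over all blocks and all $k$ is finite, and the Borel–Cantelli lemma applies.

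(ii) Let $m_j=\lceil\exp(e^k)\rceil k^{4j}$ for $0\le j\le J:=\lfloor e^k/k^2\rfloor$. For large $k$ we have $k\le L_{m_j}\le k+1/k$. The processes
$$X_j'=\frac{(Z_{m_j}-Z_{m_{j-1}})(a_{m_j}\cdot)}{\sqrt{(m_j-m_{j-1})a_{m_j}}},\qquad1\le j\le J,$$
are independent. By Fact 3.3(b), off an event of probability $CJe^{-3k}$, we have $\|X_{m_j}-X_j'\|<\Delta_{m_j}/2$ for all $j$. By Fact 3.3(a), for $A\in\mathcal A_k$,
$$\mathbb P\big(d(X_j',A)<\Delta_{m_j}/2\big)\ge\mathbb P(W\in A)-Ce^{-3k}\ge\tfrac12e^{-k+k^{1/4}}.$$
The assertion therefore fails at level $k$ with probability at most
$$Ce^{-2k}+\exp\big(k^3-\tfrac12Je^{-k+k^{1/4}}\big),$$
which is summable. $\square$

**Remark 3.1.** From now on the empirical process is used only through Lemma 3.3. That lemma also holds for $X_n=n^{-1/2}W(n\cdot)$, with $\Delta_n=1/L_n$. Use the same blocks, and let $X_j'$ be the rescaled increment process of $W$ on $[m_{j-1},m_j]$. The standard bound for the Brownian modulus of continuity makes the comparison errors at most $Ck^{-3/2}$, off events of probability $Ck^4e^{-3k}$, and no coupling is needed.

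The two halves of Lemma 3.3 give a lower and an upper bound for $\psi_n$.

**Lemma 3.4.** *Let $c,\gamma>0$, and let $\mathcal F(\ell,k)\subset H_\ell$ be nonrandom sets such that*
$$\mathbb P\big(d(W,\mathcal F(\ell,k))\le c\big)\le e^{-k-\gamma\ell}\quad\text{for all large }\ell\text{ and all }k\ge\ell.\tag{3.4}$$
*Almost surely, $\liminf_n\psi_n(f_n)\ge c$ for every sequence $(f_n)$ in $\mathcal S_1$ such that $\Delta_n=o(R_{f_n}(L_n))$ and $h_n(f_n)\in\mathcal F(\ell_n(f_n),\lfloor L_n\rfloor)$ for all large $n$.*

**Proof.** Apply Lemma 3.3(i) to
$$A_k=\bigcup_{k^{1/3}/5\le\ell\le k}\{w:d(D_\ell w,\mathcal F(\ell,k))\le c\},$$
which has Wiener measure at most $k\exp(-k-\gamma k^{1/3}/5)$. By (3.3), for large $k$ and $n\in N_k$, the integer $\ell=\ell_n(f_n)$ occurs in this union. Hence
$$\sqrt\ell\,\|X_n-\sqrt{2L_n}f_n\|\ge c-\sqrt\ell\,\Delta_n=c-o(1).$$
The left side equals $(1+o(1))\psi_n(f_n)$. $\square$

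**Lemma 3.5.** *Almost surely, $\limsup_k\min_{n\in N_k}\psi_n(f)\le1$ for all admissible $f$.*

**Proof.** Fix $\varepsilon\in(0,1)$. By Lemma 3.2 with $\ell=1$ and by (3.3), for large $k$ and all $f\in\mathcal S_1$,
$$p_1\big(\sqrt{2k}f,(1+\varepsilon)R_f(k)\big)\ge e^{-k+k^{1/4}},\qquad p_1\big(\sqrt{2k}f,(1-\varepsilon)R_f(k)\big)\le e^{-k-k^{1/4}}.\tag{3.5}$$
By Fact 3.2, $\mathcal S_1$ contains a $k^{-2}$-net with at most $\exp(Ck^2)$ points. Apply Lemma 3.3(ii) to the balls in the first inequality of (3.5), with $f$ running through the net. Since $f\mapsto r_f(k)$ is $1$-Lipschitz, the following holds almost surely for large $k$. For every $f\in\mathcal S_1$ there is $n$ with $k\le L_n\le k+1/k$ and
$$\|X_n-\sqrt{2L_n}f\|\le(1+\varepsilon)R_f(k)+\Delta_n+Ck^{-3/2}.$$
For this $n$ we have $\|\sqrt{2L_n}f-\sqrt{2k}f\|\le k^{-3/2}$. The second inequality of (3.5) then gives
$$R_f(L_n)\ge(1-\varepsilon)R_f(k)-k^{-3/2}.$$
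As $R_f(k)\ge k^{-1/2}$, the upper limit in the statement is at most $(1+\varepsilon)/(1-\varepsilon)$ for every admissible $f$. Let $\varepsilon\to0$ along a sequence. $\square$

**Proof of Proposition 2.1.** Lemma 3.5 gives the upper bound. For the lower bound, fix $c\in(0,1)$, put $\eta=(1-c)/2$, and let
$$\mathcal F(\ell,k)=\mathcal H(\ell,k)\cap\{D_\ell(\sqrt{2L}f):k\le L<k+1\}.$$
For $k\ge\ell$, this set lies in a segment of length at most $1$. It is therefore covered by $\lceil1/\eta\rceil$ balls of radius $\eta$ with centers in $\mathcal H(\ell,k)$. Lemma 3.2, with $\rho=c+\eta$ and $\rho'=1$, gives (3.4). Apply Lemma 3.4 and let $c\uparrow1$. $\square$

### 3.2. Proof of Theorem 1

Let $K\ge2$, $\eta,q\in(0,1]$ and $\ell\ge K$. Cut $[0,\ell]$ into $M=\lceil\ell/K\rceil$ equal intervals $J_i=[t_{i-1},t_i]$. Call $J_i$ *good* for $h$ if, on $J_i$, $h$ is within $\eta$ of a polynomial of degree at most $2$. Otherwise call it *bad*. Let $\mathcal H^{K,\eta,q}(\ell,k)$ be the set of $h\in\mathcal H(\ell,k)$ with at most $qM$ bad intervals.

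**Lemma 3.6.** *If $c>0$ and $c+7\eta<1$, then for all $k\ge1$,*
$$e^k\,\mathbb P\big(d(W,\mathcal H^{K,\eta,q}(\ell,k))\le c\big)\le\exp\Big\{C\ell\Big(\frac{\sqrt q}\eta+\frac{\log(K/\eta)}K\Big)-\kappa\ell\Big(\frac1{(c+7\eta)^2}-1\Big)\Big\}.$$

**Proof.** It suffices to partition $\mathcal H^{K,\eta,q}(\ell,k)$ into at most
$$\exp\big\{C\ell\big(\sqrt q/\eta+K^{-1}\log(K/\eta)\big)\big\}$$
classes of diameter at most $7\eta$. Indeed, we can then apply Lemma 3.2 to one element of each class, with $\rho=c+7\eta$ and $\rho'=1$.

Decompose $h=u+v$ as in Lemma 3.1. Let $\tilde h_i$ be $h$ minus its chord on $J_i$. We record the set of bad intervals and the integers
$$b_i=1+\Big\lfloor\operatorname{Var}\big(u';(t_{i-1},t_i)\big)+\int_{J_i}v'^2\Big\rfloor,\qquad z_i=\Big\lfloor\frac{h(t_i)}\eta\Big\rfloor,\qquad y_i=\Big\lfloor\frac1\eta\,\tilde h_i\Big(\frac{t_{i-1}+t_i}2\Big)\Big\rfloor.$$
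We have $\sum b_i\le13\ell\le13KM$. Also $\|\tilde h_i\|\le Kb_i+\sqrt{Kb_i}\le2Kb_i$, so $\sum|y_i|\le CK^2M/\eta$. With $z_{-1}=z_0=0$, the vector $z$ is determined by its second differences, and
$$\sum_{i=1}^M|z_i-2z_{i-1}+z_{i-2}|\le4M+\frac1\eta\Big(3KV(u)+2\int_0^\ell|v'|\Big)\le\frac{CK^2M}\eta.$$
For $T\ge1$, at most $(CT)^M$ points of $\mathbb Z^M$ have coordinates with absolute sum at most $TM$. Since $M\le2\ell/K$, the number of possible records is at most $\exp\{C\ell K^{-1}\log(K/\eta)\}$.

Fix a record. By Fact 3.2, rescaled to $J_i$ and applied to $u$ and $v$ minus their chords, the possible functions $\tilde h_i$ are covered by $\exp(C\sqrt{Kb_i}/\eta)$ balls of radius $\eta$. For each bad interval, we also record one such ball containing $\tilde h_i$. By the Cauchy–Schwarz inequality,
$$\sum_{i\text{ bad}}\sqrt{Kb_i}\le\sqrt{K\cdot qM\cdot13\ell}\le C\sqrt q\,\ell.$$
This gives the announced number of classes.

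Take two functions in the same class. Their chords differ by at most $\eta$, so on a bad interval the functions differ by at most $3\eta$. On a good interval, their difference is at most $2\eta$ in absolute value at the endpoints and the midpoint, and is within $2\eta$ of a polynomial $P$ of degree at most $2$. Then $|P|\le4\eta$ at these three points, and Lagrange interpolation gives $|P|\le5\eta$ on the interval. The two functions therefore differ by at most $7\eta$. $\square$

Fix $c\in(0,1)$, and take $K=\eta^{-2}$ and $q=\eta^4$. The positive term in the exponent of Lemma 3.6 is then at most $C\eta\ell$. So, for a small enough $\eta$, which we now fix, the sets $\mathcal F=\mathcal H^{K,\eta,q}$ satisfy (3.4).

Let $f$ be as in Theorem 1, and write $\ell=\ell_n(f)$, so that $h_n(f)=\sqrt{2L_n\ell}\,f(\cdot/\ell)$. We claim that $h_n(f)\in\mathcal F(\ell,\lfloor L_n\rfloor)$ for all large $n$. This claim is deterministic.

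If $f$ is twice differentiable at $t$, then on the interval $J_i$ containing $\ell t$, the distance from $h_n(f)$ to the polynomials of degree at most $2$ is
$$\sqrt{2L_n\ell}\;o(\ell^{-2})=o\big(\sqrt{L_n/\ell^3}\big)=o(1),\tag{3.6}$$
by (3.3).

If $|f|_H<1$, the lower bound of Fact 3.1 gives $\ell\ge8\pi^{-2}(1-|f|_H^2)L_n$. At each point $t$ where $f$ is differentiable, the same distance is then $\sqrt{2L_n\ell}\;o(\ell^{-1})=o(1)$.

In both cases, for almost every $t$, the point $\ell t$ lies in a good interval for all large $n$. By dominated convergence the proportion of bad intervals tends to $0$. Together with (3.2), this proves the claim.

Lemma 3.4 now gives $\Lambda(f)\ge c$ for all these $f$, outside one null set. Letting $c\uparrow1$ along a sequence and using Lemma 3.5 completes the proof. $\square$

By Taylor's formula, (3.6) is uniform in $t$ and in $f$ when $f$ ranges over a bounded subset of $C^3[0,1]$. Since Lemma 3.4 allows the target to vary with $n$, we have also proved the following. Under (2.1) and (2.4), almost surely,
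$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal K}\psi_n(f)\ge1\quad\text{for every }\mathcal K\subset\mathcal S_1\text{ bounded in }C^3[0,1].\tag{3.7}$$

### 3.3. Proof of Theorem 2

**The bounds on $c_*$.** Apply Lemma 3.6 with $K=2$, $q=1$ and $\eta=c<1/8$. Then $\mathcal H^{K,\eta,q}=\mathcal H$, and
$$\Theta(c)\le C/c-\kappa\big((8c)^{-2}-1\big).$$
This is negative for small $c$, so $c_*>0$.

For the upper bound we use the energy of the Brownian taut string. The limit below exists by Lifshits and Setterqvist [17], and its value is due to Lifshits and Podchishchailov [16].

**Fact 3.4.** *For $\rho>0$, almost surely as $\ell\to\infty$,*
$$\ell^{-1}\inf\{E(h):h\in H_\ell,\ \|W-h\|\le\rho\}\to\frac{\pi^2}{48\rho^2}.$$

Take $k=\lfloor\pi^2\ell/8\rfloor-1$. By Fact 3.1, $\mathcal H(\ell,k)=\{E\le k+1\}$. For $\theta\in(0,1)$ and $\rho>\theta/\sqrt6$, consider the convex sets
$$A_1=\big\{w:d\big(w,\{E\le(k+1)/\theta^2\}\big)\le\rho\big\},\qquad A_2=\{w:\|w\|\le1-\theta\}.$$
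Fact 3.4 gives $\mathbb P(W\in A_1)\ge1/2$ for large $\ell$. Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality [9] states that $A\mapsto\Phi^{-1}(\mathbb P(W\in A))$ is concave under Minkowski combinations of convex sets. With Fact 3.1, it yields
$$\Phi^{-1}\big(\mathbb P(W\in\theta A_1+(1-\theta)A_2)\big)\ge(1-\theta)\,\Phi^{-1}\big(\mathbb P(W\in A_2)\big)\sim-\frac\pi2\sqrt\ell.$$
Thus $\theta A_1+(1-\theta)A_2$ has measure at least $e^{-k-o(\ell)}$. Its elements lie within $\theta\rho+(1-\theta)^2$ of $\mathcal H(\ell,k)$. It follows that
$$c_*\le\theta^2/\sqrt6+(1-\theta)^2,$$
and the choice $\theta=\sqrt6/(1+\sqrt6)$ gives $c_*\le1/(1+\sqrt6)$.

**Construction of the targets.** The functions supplied by (2.5) may be very steep, and cannot be added to a given target as they stand. We first convert them into bounded functions on arbitrarily long intervals. The obstacle to concatenating them is that the probability of following a tube can depend strongly on the starting point. We cancel this dependence by joining the functions back to back in pairs.

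**Lemma 3.7.** *Let $c\in(c_*,1)$ and $\varepsilon\in(0,1/10)$. There are constants $\mu>\gamma>0$ and $\Gamma<\infty$, and an integer $\tau\ge1$, with the following property. For every positive multiple $\ell$ of $\tau$, there is a set $G_\ell$ of paths on $[0,\ell]$ with*
$$\mathbb P(W\in G_\ell)\ge e^{-(\mu-\gamma)\ell},$$
*such that to each $w\in G_\ell$ corresponds a smooth $h\in H_\ell$ satisfying*
$$\|w-h\|\le c+3\varepsilon,\qquad \|h\|+\|h'\|+\|h''\|\le\Gamma,$$
$$E(h)\le(\mu-\gamma)\ell,\qquad p_\ell(h,1-2\varepsilon)\le e^{-(\mu+\gamma)\ell}.$$

**Proof.** *Step 1: dependence on the starting point.* Since $\Theta(c)\ge0$, there is a sequence of integers $m\to\infty$, and there are integers $j=j(m)$, with
$$\mathbb P\big(d(W,\mathcal H(m,j))\le c\big)\ge e^{-j-o(m)}.$$
By Lemma 3.1, $j\le77m^3$. For $h\in\mathcal H(m,j)$, put
$$F_h(x)=\log\mathbb P(\|x+W-h\|\le1).$$
This function is concave, because Wiener measure is log-concave. It equals $-\infty$ for $|x|>1$, and $F_h(0)\le-j$. For $|x|\le1/2$, Fact 3.1 gives $F_h(x)\ge\log p_m(h,1/2)\ge-83m^3$. Hence $F_h$ has a supporting line at $0$ whose slope is at most $166m^3$ in absolute value. Rounding this slope, we find an integer $s$ with $|s|\le166m^3$ and
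$$F_h(x)\le-j+1+sx\qquad\text{for }|x|\le1.\tag{3.8}$$
Let $\mathcal H_s$ be the set of $h\in\mathcal H(m,j)$ that satisfy (3.8). There are only $O(m^3)$ values of $s$. So for one of them, which we fix, the closed set $A=\{w:d(w,\mathcal H_s)\le c\}$ has Wiener measure at least $e^{-j-o(m)}$.

*Step 2: the set $G_\ell$.* Put $\tau=2m+1$ and $\ell=M\tau$. Cut $[0,\ell]$ into $M$ cells $[t_0,t_0+\tau]$. Each cell consists of a *buffer* $[t_0,t_0+1]$ and a *core* $[z-m,z+m]$, where $z=t_0+1+m$. Let $G_\ell$ be the set of paths $w$ such that, in every cell:

- (a) the oscillation of $w$ on the buffer is at most $\varepsilon$;
- (b) for some sign $\sigma$, both $\sigma(w(z+\cdot)-w(z))$ and $\sigma(w(z)-w(z-\cdot))$ belong to $A$;
- (c) $w(t_0)\,\big(w(t_0+\tau)-w(t_0)\big)\le0$.

Conditions (a) and (b) involve only the increments within the cell, and are invariant under a change of their sign. Given the past up to $t_0$, the three conditions therefore hold with probability at least
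$$\tfrac12\,\mathbb P\big(\operatorname{osc}_{[0,1]}W\le\varepsilon\big)\,\mathbb P(W\in A)^2\ge e^{-2j-o(m)}.$$
Put $\gamma=\kappa\varepsilon/2$. Fix $m$ so large that this probability is at least $e^{-2j-\gamma\tau}$ and that $\gamma\tau\ge7$. With $\mu=2j/\tau+2\gamma$, we obtain $\mathbb P(W\in G_\ell)\ge e^{-(\mu-\gamma)\ell}$.

The set $A$ is bounded, so the oscillation of $w\in G_\ell$ on each cell is bounded by a constant. By (c), $\|w\|$ is then bounded independently of $\ell$ and $w$.

*Step 3: the function $h$.* Let $w\in G_\ell$. In each cell, choose $h_+,h_-\in\mathcal H_s$ within $c+\varepsilon$ of the two paths in (b). On the core, set
$$h(z+t)=w(z)+\sigma h_+(t),\qquad h(z-t)=w(z)-\sigma h_-(t),\qquad0\le t\le m.$$
Put $h(0)=0$ and interpolate linearly on the buffers. By (a), $\|w-h\|\le c+2\varepsilon$, and the slope on each buffer is at most $3$ in absolute value. The energy in each cell is at most $2j+7$, so $E(h)\le(\mu-\gamma)\ell$.

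We bound $p_\ell(h,1)$ cell by cell, using the Markov property. Given the past up to $t_0$, the density of $W(t_0+1)$ is at most $1$. So the conditional probability of staying within $1$ of $h$ on the core is at most the mass of this event for Brownian motion started at time $t_0+1$ from Lebesgue measure. Under that measure, by reversibility, the position at time $z$ has Lebesgue distribution. Given this position, the forward and backward paths are independent Brownian motions. The mass is therefore
$$\int_{-1}^1\exp\big(F_{h_+}(\sigma x)+F_{h_-}(-\sigma x)\big)\,dx\le2e^{-2j+2},$$
because the linear terms of (3.8) cancel. Thus $p_\ell(h,1)\le e^{-M(2j-3)}$. Since $(1-\varepsilon)^{-2}-1\ge2\varepsilon$, Lemma 3.2 gives
$$p_\ell(h,1-\varepsilon)\le e^{-M(2j-3)-4\gamma\ell}\le e^{-(\mu+\gamma)\ell}.$$

*Step 4: smoothing.* Both $\|h\|$ and the energy of $h$ in each cell are bounded independently of $\ell$ and $w$. In particular these functions are uniformly equicontinuous. Extend $h$ by $0$ to the negative half-line, and convolve it with a fixed smooth probability density supported in a sufficiently short interval $[0,\delta_0]$. This keeps the value $0$ at the origin, does not increase the energy on $[0,\ell]$, and moves $h$ by at most $\varepsilon$. The new function and its first two derivatives are bounded independently of $\ell$ and $w$, so it has all the stated properties. $\square$

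**Lemma 3.8.** *Assume (2.1) and (2.4). Almost surely, for every modulus $\omega$ and all $f\in\Sigma$, $c'>c_*$, $\delta>0$ and $N\ge3$, there are $\tilde f\in\Sigma$ and $n\ge N$ with*
$$\|\tilde f-f\|_\omega<\delta,\qquad\psi_n(\tilde f)<c'.$$

**Proof.** The $C^2$ norm dominates each $\|\cdot\|_\omega$ up to a constant, and $\Sigma$ is separable for it. It therefore suffices to treat fixed $f$ and $c'$, with a null set that does not depend on $\omega$.

Choose $c\in(c_*,1)$ and $\varepsilon\in(0,1/10)$ with $(c+5\varepsilon)/(1-3\varepsilon)<c'$, and apply Lemma 3.7. For large $k$, put
$$\ell=\tau\lceil Qk^{1/3}\rceil,\qquad u=D_\ell\big(\sqrt{2(k-\mu\ell)}\,f\big).$$
Then $E(u)=k-\mu\ell$, and
$$V(u)\le\sqrt{2k/\ell}\;V(f)\le\sqrt2\,Q^{-3/2}V(f)\,\ell.$$
Since $f$ is smooth, $V(f)$ is finite. We fix $Q$ so large that $(\Gamma+2)V(u)\le\gamma\ell/2$.

The paths of $G_\ell$ are bounded by $\Gamma+2$, so (3.1) gives
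$$\mathbb P(W\in u+G_\ell)\ge e^{-k+\gamma\ell/2}\ge e^{-k+k^{1/4}}.$$
By Lemma 3.3(ii), almost surely, for all large $k$ there are $n\in N_k$ and $w\in G_\ell$ with
$$\|D_\ell X_n-u-w\|\le\sqrt\ell\,\Delta_n\le\varepsilon.$$
Let $h$ correspond to $w$ as in Lemma 3.7. By (3.1), and since $|\langle u,h\rangle|\le\Gamma V(u)$,
$$p_\ell(u+h,1-2\varepsilon)\le e^{-k-\gamma\ell/2}<e^{-L_n},\qquad E(u+h)\le k-\gamma\ell/2<L_n.\tag{3.9}$$

We now raise the energy to exactly $L_n$. Let $\zeta(t)=\varepsilon\sin(7\sqrt\mu\,t/\varepsilon)$. For large $\ell$ we have $E(\zeta)\ge9\mu\ell$, hence $E(h+\zeta)\ge4\mu\ell$. Therefore
$$E(u+h+\zeta)\ge k+3\mu\ell-\gamma\ell/2>L_n.$$
Choose $\theta\in[0,1]$ such that $h^*=u+h+\theta\zeta$ has energy $L_n$. Define $f_k\in\Sigma$ by $D_\ell(\sqrt{2L_n}f_k)=h^*$.

By (3.9), $p_\ell(h^*,1-3\varepsilon)<e^{-L_n}$, and so $\sqrt\ell\,R_{f_k}(L_n)\ge1-3\varepsilon$. On the other hand, $\|D_\ell X_n-h^*\|\le c+5\varepsilon$. Hence
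$$\psi_n(f_k)\le\frac{c+5\varepsilon}{1-3\varepsilon}<c'.$$

It remains to show that $\|f_k-f\|_\omega\to0$. We have
$$f_k=\sqrt{\frac{k-\mu\ell}{L_n}}\;f+e_k,\qquad e_k(t)=\frac{(h+\theta\zeta)(\ell t)}{\sqrt{2L_n\ell}}.$$
The coefficient of $f$ tends to $1$. Moreover,
$$\|e_k'\|=O\big(\sqrt{\ell/k}\big)=o(1),\qquad\|e_k''\|=O\big(\sqrt{\ell^3/k}\big)=O(1).$$
For every modulus $\omega$ and every $x_0\in(0,1)$,
$$\|e_k\|_\omega\le\Big(1+\frac2{\omega(x_0)}\Big)\|e_k'\|+\|e_k''\|\sup_{x\le x_0}\frac x{\omega(x)}.$$
Let $k\to\infty$ and then $x_0\to0$. $\square$

**End of the proof.** We work on the almost sure event where (3.7) and Lemma 3.8 hold. Let $\omega,c,f_0,\delta$ be as in the theorem. Choose numbers $c_i\in(c_*,1)$, $i\ge0$, tending to $c$.

We construct by induction $f_i\in\Sigma$, integers $m_i$ and numbers $\delta_i>0$ such that
$$\psi_n(f_i)>c_i\qquad\text{for all }n\ge m_i.$$
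Take $\delta_0=\delta/2$. A suitable $m_0$ exists by (3.7).

Suppose that $f_i,m_i,\delta_i$ are given. Lemma 3.8 provides $\tilde f\in\Sigma$ and $n_i\ge m_i$ with $\psi_{n_i}(\tilde f)<c_i$. We take $\tilde f$ so close to $f_i$ that the arc
$$\mathcal K_i=\Big\{\frac{(1-t)f_i+t\tilde f}{|(1-t)f_i+t\tilde f|_H}:0\le t\le1\Big\}\subset\Sigma$$
is well defined and lies within $\delta_i$ of $f_i$ for $\|\cdot\|_\omega$. This arc is bounded in $C^3[0,1]$. By (3.7), there is $m_{i+1}>n_i$ such that $\psi_n>c_{i+1}$ on $\mathcal K_i$ for all $n\ge m_{i+1}$.

The function
$$\Psi_i=\min_{m_i\le n<m_{i+1}}\psi_n$$
is continuous on $\mathcal S_1$, and $\Psi_i(\tilde f)<c_i<\Psi_i(f_i)$. We may therefore choose $f_{i+1}\in\mathcal K_i$ with $\Psi_i(f_{i+1})=c_i$. Finally, choose $\delta_{i+1}\le\delta_i/2$ so small that $|\Psi_i(g)-c_i|\le2^{-i}$ for all $g\in\mathcal S_1$ with $\|g-f_{i+1}\|\le2\delta_{i+1}$. This completes the induction.

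The sequence $(f_i)$ converges for $\|\cdot\|_\omega$ to a $C^1$ function $f$, with $|f|_H=1$ and $\|f-f_i\|\le\|f-f_i\|_\omega\le2\delta_i$ for all $i$. In particular $\|f-f_0\|_\omega\le\delta$ and $|\Psi_i(f)-c_i|\le2^{-i}$. Hence $\Lambda(f)=\liminf_i\Psi_i(f)=c$. $\square$

### 3.4. Proof of Theorem 3

Let $0<c<c_*$. Then $\Theta(c)<0$, so the sets $\mathcal F=\mathcal H$ satisfy (3.4) for some $\gamma>0$. By (3.2) and Lemma 3.4, almost surely $\Lambda(f)\ge c$ for all $f\in\mathcal S_1$. Letting $c\uparrow c_*$ along a sequence and using Lemma 3.5, we get $c_*\le\Lambda\le1$ on $\mathcal S_1$, almost surely. By Theorem 2, every value in $[c_*,1]$ is attained.

Since $\Lambda\ge c_*$, we have
$$\{\Lambda=c_*\}=\bigcap_{N\ge3}O_N,\qquad O_N=\bigcup_{n\ge N}\{f\in\mathcal S_1:\psi_n(f)<c_*+1/N\}.$$
Each $O_N$ is open in $\mathcal S_1$, and its closure contains $\Sigma$ by Lemma 3.8. The set $\Sigma$ is dense in $\mathcal S_1$: approximate a given function by a smooth one with $|\cdot|_H<1$, then add a sine wave of small amplitude and high frequency to bring this norm to $1$. Each $O_N$ is therefore dense, and Baire's theorem in the compact space $\mathcal S_1$ completes the proof. $\square$
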